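# The Best Exponent Attainable with Training-Only Tasks and Unlabeled Data in Hölder Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks that are performed during labeling, but not at deployment, can make a predictor learn faster. We ask how much faster. We study regression over a Hölder ball with entropy exponent $\alpha<2$, in the worst case over covariate distributions, when $N$ subjects are labeled adaptively from a pool of size $N^\nu$. Each labeled subject offers $Q$ task outcomes with bounded means and Gaussian noise, and the task means form a class with entropy exponent $\gamma$. These means may depend on the target and the sample sizes in the most helpful way possible, but not on the covariate distribution.

We prove that the excess risk is at least $N^{-\kappa^*-o(1)}$, where $\kappa^*(\alpha,\gamma,Q,\nu)$ is an explicit minimum of four terms. We construct tasks and an acquisition rule that attain this exponent whenever $\gamma\le2$ or $Q\le2/\alpha$. This covers the entropy range assumed by Ye, Zhang and Qu (2026). When $\gamma\le\alpha$, neither tasks nor unlabeled data improve on the exponent of labels alone. For Lipschitz functions on an interval, one task with no entropy restriction raises the exponent from $2/3$ to exactly $\min\{(1+5\nu)/7,\,4/3\}$.

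## 1 Introduction

Labels are often the most expensive part of a prediction study, and the occasion of labeling a subject is also a chance to take further measurements. These measurements may never be available to the deployed model. Their value then lies entirely in what they teach about the relation between the routine covariates and the label.

Consider a screening rule for heart disease. A research clinic can order laboratory tests for the patients it enrolls, and it can choose those patients from a large registry. The finished rule must work from registry variables alone. Before paying for more tests or a larger registry, the investigator would like to know the most that either could contribute.

Ye, Zhang and Qu (2026) formulate this problem as multi-task active learning. Under polynomial entropy conditions on the target and task models, their Theorem 1 bounds the excess risk of a surrogate-assisted predictor. With $N^L$ labeled and $N^U$ unlabeled subjects, the bound contains terms of order $(N^L)^{-1/2}$, one of which is multiplied by $(N^U)^{-1/4}$. They give no lower bound. It is therefore unclear how far a better method, or a better set of tasks, could go.

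We answer this question at the level of exponents for Hölder targets and Gaussian noise. Useless tasks are always admissible, so a worst case over tasks says nothing about their potential. We instead optimize over the tasks as well as the learner.

We make three contributions. First, we prove a lower bound for every task design with bounded means and every acquisition policy, even if all tasks are free. It shows that tasks can improve the exponent only if their class is more complex than the target class. This conclusion extends to convex classes under a shattering condition.

Second, we attain the bound when $\gamma\le2$ or $Q\le2/\alpha$. The tasks encode digits of the regression function, and the learner reads only one measurement from each selected subject.

Third, in the same range we obtain the exact exponent of the unlabeled sample size. It can be zero, one, or an intermediate value, such as $5/7$ in the Lipschitz example. The intermediate value arises because one set of tasks must serve many covariate distributions. Our proof therefore combines information constraints from a nested family of distributions.

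Section 2 gives the setting and related work. Section 3 describes the construction, and Section 4 states the theorems. Section 5 works out examples, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Notation and Multi-task Setting

Let $\mathcal X=[0,1]^P$, $\beta>P/2$ and $\ell=\lceil\beta\rceil-1$. The target class $\mathcal F$ consists of the functions whose partial derivatives of order at most $\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant one. It is bounded and convex, with entropy exponent $\alpha=P/\beta\in(0,2)$.

Fix $Q\ge1$. A *task design* assigns to each $f\in\mathcal F$ a measurable function $h_f:\mathcal X\to[-1,1]^Q$. A subject with covariate $X\sim\mu$ has label and task outcomes
$$
(Y,W)=(f(X),h_f(X))+\xi,\qquad \xi\sim\mathcal N(0,\Sigma).
$$
The noise is independent of $X$, subjects are independent, and $\Sigma$ is a fixed positive definite matrix. The tasks may thus also explain part of the label noise.

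**Assumption 1** (Task Entropy). *For each $r\le Q$, each finite $S\subset\mathcal X$ and each $\epsilon\in(0,1]$, the class $\{h_{f,r}:f\in\mathcal F\}$ can be covered by at most $\exp(C_H\epsilon^{-\gamma})$ balls of radius $\epsilon$ in the empirical $L_2$ norm on $S$.*

Here $C_H>0$ and $\gamma>0$ are fixed, and $\gamma=\infty$ means that no restriction is imposed. The exponents $\alpha$ and $\gamma$ play the roles of $\alpha_{\mathcal F}$ and $\alpha_{\mathcal Q}$ in Ye et al. (2026), who take both below two.

The learner knows the design and sees the covariates of $M=\lceil N^\nu\rceil$ subjects, where $\nu\ge1$. It selects at most $N$ distinct subjects sequentially, observes $(Y,W)$ for each, and returns a function $\hat f$ of $X$ alone. Thus $N^L=N$ and $N^U=M-N$. The excess squared-error risk is $\|\hat f-f\|_\mu^2$, and we study
$$
\mathcal R_N=\inf_{\text{designs}}\ \inf_{\text{learners}}\ \sup_{f\in\mathcal F,\ \mu}\ \mathbb E\|\hat f-f\|_\mu^2 .
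$$
The first infimum is over designs satisfying Assumption 1, and the design may depend on $N$ and $M$. A model that allows several task means for each $f$ contains a design as a submodel, so our lower bounds apply to it too.

Put
$$
\theta=\min\{1,\alpha/\gamma\},\qquad q=\min\{Q,1/\theta\},\qquad \omega=\frac{q\alpha}{2}+\frac{2(1-q\theta)}{\alpha},
$$
with $q=Q$ when $\theta=0$. The exponent of interest is
$$
\kappa^*=\min\Bigg\{\underbrace{\nu}_{\text{pool size}},\ \underbrace{\frac1{\theta+\alpha/2}}_{\kappa_{\rm ent}},\ \underbrace{\frac{2+2q(1-\theta)}{2+\alpha}}_{\kappa_{\rm task}},\ \underbrace{\frac{q(1-\alpha/2)+\omega\nu}{1+\omega}}_{\kappa_{\rm mix}}\Bigg\}.\tag{1}
$$

### 2.2 Related Works: Privileged Information and Analog Coding

Without tasks, the minimax exponent for Hölder regression is $2/(2+\alpha)$ (Stone, 1982), and active selection does not improve it (Castro et al., 2005). Training-only variables are studied as privileged information (Vapnik and Vashist, 2009; Lopez-Paz et al., 2016) and in surrogate training (Xia and Wainwright, 2024). Liu et al. (2026) and Milanesio et al. (2026) quantify the benefit of auxiliary tasks in particular models. In noiseless classification, comparison or derivative queries can save exponentially many labels (Kane et al., 2017; Ben-Eliezer et al., 2022). These works take the form of the auxiliary information as given. We know of no earlier regression rate that is optimized over it.

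The closest technical precedent is analog coding. A scalar sent through several Gaussian channels can be recovered with an error exponent proportional to the number of channels, for example by interleaving its digits (Shannon, 1949; Taherzadeh and Khandani, 2012). Our message is a function, and the encoder does not know where or how often it will be sampled.

We borrow several tools. The telescoping of entropies in our lower bound follows converse proofs for multilevel diversity coding (Albanese et al., 1996; Roche et al., 1997). Recovering a smooth function from residues is phase unwrapping (Cucuringu and Tyagi, 2020). Our learner uses barycentric spanners (Awerbuch and Kleinberg, 2008), disagreement-based elimination (Cohn et al., 1994), and the star number (Hanneke and Yang, 2015).

## 3 Methodology

This section constructs a design and a learner, assuming that $\gamma\le2$ or $Q\le2/\alpha$. Set $\kappa=\kappa^*$ and
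$$
u=\min\Big\{\nu-\kappa,\frac{\alpha}{2+\alpha}\Big\},\qquad t_0=\frac{2u}{\alpha},\qquad t_1=1-u,\qquad \lambda(t)=\theta t_0+\frac{t-t_0}{q}.\tag{2}
$$
Lemma 1 below shows that $0\le t_0\le t_1\le\kappa$. Fix a large integer $L$, and let $b=N^{1/(2L+12)}$ and $T=\lfloor\kappa L\rfloor$. Constants $C$ may depend on $L$ and the model parameters, and $N$ is sufficiently large.

Level $j\in\{1,\dots,T\}$ corresponds to accuracy $b^{-j}$. We call it *coarse* if $j\le t_0L$, *middle* if $t_0L<j\le t_1L$, and *fine* otherwise. Labels supply the coarse levels, and tasks supply the rest.

### 3.1 Digits of the Target

Let $K$ be the number of monomials of degree at most $\ell$. For each level $j$, partition $\mathcal X$ into at most $Cb^{\alpha j}$ cubic cells, on each of which every $f\in\mathcal F$ is within $b^{-j}/(4K)$ of its Taylor polynomial.

Round the coefficients and the argument to a grid of mesh $N^{-C}$. This gives a set $\mathcal A$ of *candidate* polynomials and a set $\mathcal Z$ of *sites*, both of size at most $N^C$. Write $z(x)$ for the site of $x$. In each level-$j$ cell, $f$ has a designated candidate $p$ with $|p(z(x))-f(x)|\le b^{-j}/2$. If $D_j(p,z)$ is the integer nearest to $b^jp(z)$, then
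$$
|b^{-j}D_j(p,z(x))-f(x)|\le b^{-j}.\tag{3}
$$

We attach a check bit to each digit. For $s_0=\lceil C\log N\rceil$, choose $\chi:\mathcal A\times\mathcal Z\to\{0,1\}$ so that no distinct $p_0,\dots,p_{s_0}$ and distinct $z_1,\dots,z_{s_0}$ satisfy
$$
\chi(p_i,z_k)=\chi(p_0,z_k)\quad\text{for all }1\le i\ne k\le s_0.\tag{4}
$$
A uniformly random $\chi$ has this property with positive probability, because $|\mathcal A|^{s_0+1}|\mathcal Z|^{s_0}2^{-s_0(s_0-1)}<1$ for large $C$. The level-$j$ *symbol* is
$$
\sigma_j(p,z)=2\big(D_j(p,z)\bmod\lceil3b\rceil\big)+\chi(p,z)\in[0,8b].
$$
We write $\sigma_j(f,x)$ for the symbol of the designated candidate at $z(x)$.

Suppose that $f(x)$ is known to within $b^{-(j-1)}$. By (3), $D_j$ lies in a known interval of length $2b+2$, so the symbol determines it. This *unwrapping* step improves the accuracy to $b^{-j}$.

### 3.2 Allocating Digits to Tasks

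Each task has one *slot* at every integer depth $k\ge1$, with weight $w_k=(64b)^{-k}$. Every middle or fine level receives its own slot, at a depth $k(j)$ chosen as follows.

- A middle level takes a free slot at depth $\lceil L\lambda(j/L)\rceil+2$.
- The fine levels are placed in decreasing order of $j$. Level $j$ takes any free slot with
$$
\max\{L\lambda(t_1),\theta j\}+3\le k(j)\le L-\alpha j/2+5.\tag{5}
$$

Lemma 3 shows that a free slot always exists. The design is
$$
h_{f,r}(x)=\sum_{j\text{ assigned to task }r}w_{k(j)}\,\sigma_j(f,x).
$$
Within one task, the slots deeper than $k$ contribute at most $8bw_k/(64b-1)\le w_k/4$.

A finer digit may receive a larger weight than a coarser one. It has to be learned separately in more cells, so fewer subjects are available for it in each cell.

### 3.3 Sequential Acquisition

Initially every pool subject is *active* and has estimate zero. A subject is *retired* as soon as it is queried, and a retired subject keeps its current estimate. Every query therefore has fresh noise.

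**Coarse levels.** Process these in increasing order. At level $j$, put $m=\lceil b^{2j}\log^2N\rceil$. In each cell, repeat the following $m$ times, or until no active subject remains.

> From the monomial vectors of the active subjects, select a basis of their span that maximizes the absolute determinant. Query the labels of these at most $K$ subjects.

By Cramer's rule, the monomial vector of each remaining subject is a combination of each selected basis, with coefficients in $[-1,1]$. Apply those coefficients to the labels and average over the $m$ bases. This is the subject's new estimate.

**Middle and fine levels.** Process these in increasing order of depth, breaking ties by increasing $j$. At level $j$, write $k=k(j)$ and $m=\lceil w_k^{-2}\log^4N\rceil$. In each cell, let $V$ be the set of active subjects whose level-$j$ symbol is unsettled. While $|V|>m$, and for at most $\lceil\log_2M\rceil$ rounds, do the following.

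1. Sample $m$ subjects from $V$ without replacement, and query the task that holds level $j$. Subtract the already settled shallower slots to obtain residuals $\tilde W_i$.
2. Compare every two candidates $p,p'$ whose symbols differ on at least $|V|/(8s_0)$ subjects of $V$. With $\sigma_i,\sigma_i'$ their symbols on the sample, say that $p$ *beats* $p'$ if
$$
\sum_i\operatorname{sign}(\sigma_i-\sigma_i')\Big(\tilde W_i-w_k\frac{\sigma_i+\sigma'_i}{2}\Big)>0.\tag{6}
$$
3. Settle the symbol of each active subject in $V$ on which all unbeaten candidates agree, and update $V$.

When the rounds end, retire what remains of $V$. After each middle level, unwrap the estimates of the active subjects. After all fine levels have been processed, unwrap those levels in increasing order of $j$.

**Prediction.** Return the least-squares fit $\hat f\in\mathcal F$ to the $M$ estimates, which act as surrogate labels.

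## 4 Theoretical Results

### 4.1 Lower Bounds for Every Task Design

**Theorem 1** (Limit on the Value of Tasks and Unlabeled Data). *In the setting of Section 2.1, for every $\gamma\in(0,\infty]$, $Q\ge1$, $\nu\ge1$ and $\varepsilon>0$,*
$$
\mathcal R_N\ge N^{-\kappa^*-\varepsilon}\quad\text{for all sufficiently large }N.
$$

Each term of (1) describes a separate obstruction. The first reflects regions that the pool misses. The term $\kappa_{\rm ent}$ arises because Assumption 1 forces fine details of $f$ to appear in the tasks with small amplitude. The term $\kappa_{\rm task}$ counts the digits that fit between this amplitude and the noise level. The term $\kappa_{\rm mix}$ reflects competition for that space: rarely sampled regions need it for leading digits, while well-sampled regions need it for later ones.

Two of these obstructions do not depend on smoothness. Recall that a set $S$ is *$\Delta$-shattered* if there is $g:S\to\mathbb R$ such that, for every sign vector $\zeta$, some $f$ in the class has $\zeta_x(f(x)-g(x))\ge\Delta$ for all $x\in S$. Shattering is the combinatorial counterpart of uniform entropy (Mendelson and Vershynin, 2003).

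**Theorem 2** (Convex Target Classes). *Replace $\mathcal F$ in Section 2.1 by any convex class that $\Delta$-shatters at least $c_1\Delta^{-\alpha}$ points for all small $\Delta$, where $c_1>0$ and $\alpha\in(0,2)$. Then, for every $\nu\ge1$ and $\varepsilon>0$ and all sufficiently large $N$,*
$$
\mathcal R_N\ge N^{-\min\{\kappa_{\rm ent},\kappa_{\rm task}\}-\varepsilon}.
$$

When $\gamma\le\alpha$, both exponents equal $2/(2+\alpha)$. Tasks whose entropy exponent is no larger than that of the target cannot beat the classical exponent, however they are chosen.

### 4.2 Attainability

**Theorem 3** (Optimal Exponent). *In the setting of Section 2.1, suppose that $\gamma\le2$ or $Q\le2/\alpha$. For every $\varepsilon>0$ there is an $L$ such that, for all sufficiently large $N$, the design of Section 3 satisfies Assumption 1, the learner selects at most $N$ subjects, and*
$$
\sup_{f,\mu}\mathbb E\|\hat f-f\|^2_\mu\le N^{-\kappa^*+\varepsilon}.
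$$
*Consequently, $\mathcal R_N=N^{-\kappa^*+o(1)}$.*

In this range, formula (1) has three consequences.

- Tasks improve on the exponent $2/(2+\alpha)$ if and only if $\gamma>\alpha$. In that case one task already helps, even without unlabeled data.
- For finite $\gamma$, tasks beyond the first $\lceil\gamma/\alpha\rceil$ add nothing to the exponent.
- When $\nu>1$ and $\kappa_{\rm mix}$ is the minimum, the risk is, up to a factor $N^{o(1)}$,
$$
(N^L)^{-q(1-\alpha/2)/(1+\omega)}\,(N^U)^{-\omega/(1+\omega)}.
$$

A power of $N^U$ can therefore multiply the whole risk. The gain stops once the exponent reaches $\min\{\kappa_{\rm ent},\kappa_{\rm task}\}$.

## 5 Examples

Table 1 evaluates (1) for univariate targets. Theorem 3 covers every row.

**Table 1.** Best attainable exponent of the excess risk.

| Smoothness | $\gamma$ | $Q$ | Labels only | Tasks, $\nu=1$ | Tasks, pool of size $N^\nu$ |
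|---|---|---|---|---|---|
| $\beta=2$ | $\le1/2$ | any | $4/5$ | $4/5$ | $4/5$ |
| $\beta=2$ | $3/2$ | $1$ | $4/5$ | $44/47$ | $\min\{(9+35\nu)/47,\ 4/3\}$ |
| $\beta=2$ | $3/2$ | $2$ | $4/5$ | $1$ | $\min\{\nu,\ (9+11\nu)/17,\ 12/7\}$ |
| $\beta=2$ | $3/2$ | $\ge3$ | $4/5$ | $1$ | $\min\{\nu,\ 12/7\}$ |
| $\beta=1$ | $\infty$ | $1$ | $2/3$ | $6/7$ | $\min\{(1+5\nu)/7,\ 4/3\}$ |

The second and third rows show that all four terms of (1) are needed, even when both entropy exponents are below two.

## 6 Discussion

For Hölder regression with Gaussian noise, formula (1) identifies the best exponent that training-only tasks can deliver throughout the entropy range of Ye et al. (2026). With fixed positive labeling and task costs, the number of affordable subjects is proportional to the budget, so the same exponent applies to the budget.

The results have three limitations. First, the attaining tasks are artificial and depend on the sample sizes. They show that the lower bound cannot be improved under the stated assumptions, but real diagnostics need not come close to it. Second, our noise is Gaussian, as in the simulations of Ye et al., whereas their risk bound assumes bounded labels and localization around a surrogate. We determine what is attainable in the problem, and do not analyze their estimator. Third, when both $\gamma>2$ and $Q>2/\alpha$, we claim only the lower bound.

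Natural next steps are to settle that remaining range and to find the best exponent for a single design that must serve every sample size.

# Supplementary Materials

We use three standard facts.

- **(F1)** An integer-valued variable $Z$ has entropy $H(Z)\le\frac12\log(1+\mathbb EZ^2)+2$. This follows by adding independent uniform noise and applying the Gaussian maximum-entropy bound (Cover and Thomas, 2006).
- **(F2)** If a random subset $S'$ of a finite set $S$ contains each element with probability $\pi$, then $\mathbb E_{S'}H(Z_{S'}\mid U)\ge\pi H(Z_S\mid U)$ for any discrete $(Z_x)_{x\in S}$ and $U$. This is Shearer's inequality (Chung et al., 1986).
- **(F3)** A binomial or hypergeometric variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$ (Hoeffding, 1963).

## S1 Reformulation of the Exponent

**Lemma 1.** *Let $2/(2+\alpha)\le\kappa\le\nu$, and define $u,t_0,t_1,\lambda$ by (2). Then $0\le t_0\le2/(2+\alpha)\le t_1\le\kappa$. Moreover, $\kappa\le\kappa^*$ if and only if*
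$$
\text{(A)}\quad(\theta+\alpha/2)\kappa\le1\qquad\text{and}\qquad\text{(B)}\quad\lambda(\kappa)+\alpha t_1/2\le1.
$$
*In particular, $\kappa^*\ge2/(2+\alpha)$.*

*Proof.* The first three inequalities follow from $0\le u\le\alpha/(2+\alpha)$. The fourth holds because $t_1$ equals either $\kappa+1-\nu$ or $2/(2+\alpha)$.

Condition (A) says that $\kappa\le\kappa_{\rm ent}$. Condition (B) rearranges to $\kappa\le q(1-\alpha/2)+\omega u$. Since $\omega>0$, it holds exactly when it holds with each of $\nu-\kappa$ and $\alpha/(2+\alpha)$ in place of $u$. These two inequalities are $\kappa\le\kappa_{\rm mix}$ and $\kappa\le\kappa_{\rm task}$.

At $\kappa=2/(2+\alpha)$ we have $t_0=t_1=\kappa$, and both conditions reduce to $\theta\le1$. ∎

## S2 Theorem 1: Lower Bound

Call $\kappa$ *achievable* if $\mathcal R_N<N^{-\kappa}$ for infinitely many $N$. Define
$$
d(t)=\min\{1,\nu-\kappa+t\}-\alpha t/2 .
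$$
Informally, an error of size $N^{-t/2}$ matters on a region of mass $N^{t-\kappa}$. Such a region may contain $N^{\alpha t/2}$ free parameters, and it then offers only about $N^{d(t)}$ observations for each.

**Lemma 2** (Task Capacity). *Let $\kappa$ be achievable and $0<a<a'\le\kappa$. If $d(t)<t$ on $[a,a']$, then*
$$
a'-a\le Q\Big(\max_{a\le t\le a'}d(t)-\theta a\Big)_+ .
$$

*Proof of Theorem 1.* Suppose that some $\kappa>\kappa^*$ is achievable. If $\kappa>\nu$, choose $0<a<a'<\kappa-\nu$. Then $d<0$ on $[a,a']$, which contradicts Lemma 2. Hence $2/(2+\alpha)<\kappa\le\nu$, and we may use the notation (2).

The function $d(t)-t$ is strictly decreasing and vanishes at $t_0<\kappa$. Lemma 2 therefore applies with $a'=\kappa$ and any $a\in(t_0,\kappa)$.

Its left side is positive, so $\max_{[a,\kappa]}d>\theta a$. Letting $a\uparrow\kappa$ gives $1-\alpha\kappa/2\ge\theta\kappa$, which is (A).

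Next, $d(t)\le1-\alpha t_1/2$ for all $t\ge t_0$. Indeed, if $u=\nu-\kappa$, then $d$ attains its maximum at $t_1$. Otherwise $t_0=t_1$, and $d(t)\le1-\alpha t/2$ suffices. Letting $a\downarrow t_0$ gives
$$
\kappa-t_0\le Q(1-\alpha t_1/2-\theta t_0).
$$
If $q=Q$, this is (B). If $q=1/\theta$, then (B) reads $\theta\kappa+\alpha t_1/2\le1$, which follows from (A) and $t_1\le\kappa$. Lemma 1 now gives $\kappa\le\kappa^*$, a contradiction. ∎

### Proof of Lemma 2

Fix $c>\max_{[a,a']}d$. Choose $J$ so large that $\eta=(a'-a)/J$ satisfies
$$
d(t)+\eta\le\min\{t,c\}\quad\text{on }[a,a'].\tag{7}
$$
Constants in this proof may depend on $J$. Take a large $N$, together with a design and a learner whose worst-case risk is at most $N^{-\kappa}$. For $1\le j\le J+1$, put
$$
\tau_j=a+(j-1)\eta,\qquad\Delta_j=N^{-\tau_j/2}.
$$
Also put $\Delta_0=1$ and $\rho=\lfloor N^{\eta/2}\rfloor$.

**The prior.** Generation zero is the cube $\mathcal X$. To form generation $j\le J$, take the concentric cube of half the side length inside each cube of generation $j-1$. Split it into $\lceil(\Delta_{j-1}/\Delta_j)^{1/\beta}\rceil^P$ congruent cubes. Generation $j$ then has $n_j\ge\Delta_j^{-\alpha}$ cubes, each of side at least $4^{-j}\Delta_j^{1/\beta}$. Call the centers of the generation-$J$ cubes *leaves*.

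Fix a smooth bump that is supported in the interior of the unit cube and equals one on its concentric half. Let $\psi_G$ be its rescaling to a cube $G$. With independent $U_G$ uniform on $\{1,\dots,\rho\}$, set
$$
f=c_0\sum_{j=1}^J\frac{\Delta_j}{\rho}\sum_{G\text{ in generation }j}U_G\psi_G .
$$
Bumps of the same generation have disjoint supports, so each generation contributes a bounded Hölder norm. Thus $f\in\mathcal F$ for a small constant $c_0$.

At a leaf, the bump of each ancestor equals one and all other bumps vanish. Also $f(0)=0$. Write $U_j$ for the coefficients of generation $j$, and $f_{<j}$ for the contribution of the earlier generations.

Put $s=N^{-c/2}$, and quantize the task means coordinatewise by $Z_x=\lfloor h_f(x)/s\rfloor$. A *$j$-transversal* is a set containing exactly one leaf from each cube of generation $j$.

**Step 1: each transversal must reveal its generation.** We claim that every $j$-transversal $S$ satisfies
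$$
H(Z_S\mid U_{<j})-H(Z_S\mid U_{\le j})\ge n_j(\log\rho-C).\tag{8}
$$

Let $\mu$ spread mass $\pi=N^{\tau_{j+1}-\kappa}\le1$ uniformly over $S$, and put the remaining mass at the origin. Let $\mathcal T$ be the learner's transcript, including the pool and its random seed. The risk bound gives
$$
\frac1{n_j}\sum_{x\in S}\mathbb E(\hat f(x)-f(x))^2\le N^{-\kappa}/\pi=\Delta_{j+1}^2.
$$
For $x\in S$ in the generation-$j$ cube $G$, let $\hat U_G$ be the integer nearest to $\rho(\hat f(x)-f_{<j}(x))/(c_0\Delta_j)$. Since $\Delta_j/\rho\ge\Delta_{j+1}$,
$$
|\hat U_G-U_G|\le\frac12+J+\frac{|\hat f(x)-f(x)|}{c_0\Delta_{j+1}}.
$$
Subadditivity of entropy, (F1) and Jensen's inequality give $H(U_j\mid\mathcal T,U_{<j})\le Cn_j$. Hence
$$
I(U_j;\mathcal T\mid U_{<j})\ge n_j(\log\rho-C).\tag{9}
$$

The tasks at the origin may also be informative, so let $Z^0=\lfloor Nh_f(0)\rfloor$. By the chain rule,
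$$
I(U_j;\mathcal T\mid U_{<j})\le I(U_j;Z_S\mid U_{<j})+H(Z^0)+I(U;\mathcal T\mid U_{<j},Z_S,Z^0).\tag{10}
$$
Because $a>0$, we have $H(Z^0)\le Q\log(2N+1)\le n_j$ for large $N$.

The last term of (10) is at most the expected Kullback–Leibler divergence from the law of $\mathcal T$ given $U$ to any reference law determined by the conditioning variables. As the reference, run the same learner on Gaussian observations with covariance $\Sigma$, with mean $(f_{<j}(x),sZ_x)$ at $x\in S$ and mean $(0,Z^0/N)$ at the origin.

By the chain rule for divergence, each query in $S$ contributes at most $C(\Delta_j^2+s^2)$, and each query at the origin contributes at most $C/N^2$. The expected number of queries in $S$ is at most
$$
\min\{N,\pi M\}\le2n_jN^{d(\tau_j)+\eta}.
$$
By (7), the total divergence is at most $Cn_j$. Together with (9) and (10), this proves (8).

**Step 2: these requirements add up.** Let $S_J$ be the set of all leaves. Given $S_{j+1}$, form $S_j$ by keeping one uniformly chosen point of $S_{j+1}$ in each generation-$j$ cube. Then $S_j$ is a $j$-transversal, and each point of $S_{j+1}$ is kept with probability $n_j/n_{j+1}$.

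Define $e_j=\mathbb E\,H(Z_{S_j}\mid U_{<j})/n_j$, where the expectation is over $S_j$, and put $e_{J+1}=0$. By (F2), or by nonnegativity when $j=J$,
$$
\mathbb E\,H(Z_{S_j}\mid U_{\le j})/n_j\ge e_{j+1}.
$$
Thus (8) gives $e_j\ge e_{j+1}+\log\rho-C$. Summing over $j$,
$$
e_1\ge\tfrac12(a'-a)\log N-C.\tag{11}
$$

**Step 3: the first transversal has limited capacity.** Fix a $1$-transversal $S$, and put $A=N^{-\theta a/2}$. If $\gamma$ is finite, then $\theta\gamma\le\alpha$, so Assumption 1 covers each task class on $S$ by at most $e^{Cn_1}$ balls of radius $A$. If $\gamma=\infty$, then $A=1$ and one ball suffices.

For each task $r$, first record the center $g$ of a ball containing $h_{f,r}$. Then record the integers $Z_{x,r}-\lfloor g(x)/s\rfloor$, whose mean square over $x\in S$ is at most $2A^2/s^2+2$. These records determine $Z_S$. By (F1) and Jensen's inequality,
$$
\frac{H(Z_S)}{n_1}\le\frac Q2\log\Big(1+\frac{A^2}{s^2}\Big)+C\le\frac Q2(c-\theta a)_+\log N+C.\tag{12}
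$$
Compare (11) with (12), let $N\to\infty$ along the achieving sequence, and then let $c$ decrease to $\max_{[a,a']}d$. ∎

## S3 Theorem 2: Convex Classes

Let $\kappa>2/(2+\alpha)$ be achievable, and fix $a\in[2/(2+\alpha),\kappa)$. Put $\Delta=N^{-a/2}$, and take a $\Delta$-shattered set $S$ of size $n\ge c_1\Delta^{-\alpha}$, with witness $g$.

The restriction of the class to $S$ contains the cube $g+[-\Delta,\Delta]^S$. Indeed, any linear functional is at least as large at the shattering function with its sign pattern as it is anywhere on the cube. No point of the cube can therefore be separated from the convex hull of those functions.

Take $\mu$ uniform on $S$ and $\rho=\lfloor N^{(\kappa-a)/2}\rfloor$. Let $f=g+\Delta U/\rho$ on $S$, with $U$ uniform on $\{1,\dots,\rho\}^S$. Quantize the task means at $s=N^{-c/2}$, where $c=1-\alpha a/2\le a$.

Since $(\Delta/\rho)^2\ge N^{-\kappa}$, the rounding argument for (9) gives $I(U;\mathcal T)\ge n(\log\rho-C)$. With reference means $(g(x),sZ_x)$, the divergence argument gives
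$$
I(U;\mathcal T\mid Z_S)\le CN(\Delta^2+s^2)\le Cn.
$$
Hence $H(Z_S)\ge n(\log\rho-C)$. The covering bound (12) also holds for this $S$, so
$$
\kappa-a\le Q(1-\alpha a/2-\theta a)_+ .
$$
Letting $a\uparrow\kappa$ gives $\kappa\le\kappa_{\rm ent}$. If $q=Q$, the choice $a=2/(2+\alpha)$ gives $\kappa\le\kappa_{\rm task}$. If $q=1/\theta$, then $\kappa_{\rm task}=1/(\theta+\theta\alpha/2)\ge\kappa_{\rm ent}$, and nothing more is needed. ∎

## S4 Theorem 3: Upper Bound

The hypothesis of the theorem implies $q\alpha\le2$. We use two lemmas, which are proved afterwards.

**Lemma 3** (Slot Allocation). *The allocation of Section 3.2 exists, and every middle level is shallower than every fine level. Each allocated level satisfies*
$$
k(j)\ge\theta j+2,\qquad 2k(j)+\alpha j\le2\min\{L,uL+j\}+10 .
$$

**Lemma 4** (One Round). *Condition on the past, and suppose that all previously settled symbols are correct. With probability at least $1-e^{-\log^2N}$, a round settles only correct symbols and leaves at most $|V|/2$ subjects of $V$ unsettled.*

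*Proof of Theorem 3.*

**Admissibility.** By Lemma 3, levels $j$ and above contribute at most
$$
\sum_{k\ge\theta j+2}8b(64b)^{-k}\le b^{-\theta j-1}
$$
to any task mean. In particular, $h_f$ takes values in $[-1,1]^Q$.

If $\gamma\le\alpha$, then $t_0=\kappa$ and $h_f=0$. If $\gamma=\infty$, there is no entropy condition. Otherwise $\theta=\alpha/\gamma$. Given $\epsilon$, keep only the levels with $b^{-\theta j-1}>\epsilon$. This changes each task mean by at most $\epsilon$ uniformly.

If no level is kept, one ball suffices. If $j$ is the largest level kept, the logarithm of the number of resulting functions is at most
$$
Cb^{\alpha j}\log N\le C(b\epsilon)^{-\gamma}\log N\le C_H\epsilon^{-\gamma}
$$
for large $N$, uniformly in $\epsilon$. Assumption 1 follows.

**Correctness.** At a coarse level $j$, each new estimate has bias at most $(K+1)b^{-j}/(4K)\le b^{-j}/2$. Its noise is Gaussian with variance at most $Cb^{-2j}/\log^2N$. Combine this with Lemma 4 and take a union bound over polynomially many subjects and rounds. Outside an event of probability smaller than any power of $N$, all coarse estimates are within $b^{-j}$ of the truth and all rounds succeed. In the error bounds below, we work on this good event.

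**Number of subjects.** A coarse level retires at most $Cb^{(2+\alpha)j}\log^2N$ subjects, and it has $\alpha j\le2uL$ and $uL+j\le L$. A middle or fine level queries at most $Cb^{\alpha j+2k(j)}\log^5N$ subjects. On the good event the same bound covers all the subjects it retires, because repeated halving leaves at most $m$ unsettled subjects in each cell.

By Lemma 3, these counts are at most
$$
b^{2\min\{L,\,uL+j\}+11}\tag{13}
$$
at every level. The total number of queries is therefore always at most $Tb^{2L+11}\le N$.

**Error on the pool.** A subject retired at a coarse or middle level $j$ has error at most $b^{1-j}$. A subject retired at a fine level has passed all middle levels, so its error is at most $b^{1-t_1L}$. Since $t_1=1-u$, (13) shows that the subjects retired at any one level have total squared error at most $b^{2uL+13}$.

Subjects that remain active have error at most $b^{-T}$. Moreover, $M\ge b^{2\nu L}\ge b^{2(\kappa+u)L}$. The mean squared error of the estimates over the pool is thus at most $Cb^{13-2\kappa L}$. Since $f\in\mathcal F$, the least-squares fit obeys
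$$
\|\hat f-f\|_M^2\le Cb^{13-2\kappa L},\tag{14}
$$
where $\|\cdot\|_M$ is the $L_2$ norm of the empirical pool distribution $\mu_M$.

**Error in the population.** For $g\in\mathcal F$, let $g_j$ be its level-$j$ approximation from (3), and set $E_j(g)=\{|g_j-f|>2b^{-j}\}$. Then
$$
\{|g-f|>3b^{-j}\}\subseteq E_j(g)\subseteq\{|g-f|>b^{-j}\}.
$$
There are at most $\exp(Cb^{\alpha j}\log N)$ such sets. By (F3) and a union bound, with probability at least $1-1/M$, all $j$ and $g$ satisfy
$$
\mu(E_j(g))\le2\mu_M(E_j(g))+\frac{Cb^{\alpha j}\log N}{M}\le2b^{2j}\|g-f\|_M^2+\frac{Cb^{\alpha j}\log N}{M}.
$$
Using $|g-f|\le2$ and $\alpha<2$, we obtain
$$
\|g-f\|_\mu^2\le9b^{-2T}+9\sum_{j=1}^Tb^{2-2j}\mu(E_j(g))\le9b^{-2T}+Cb^2\Big(\|g-f\|_M^2+\frac{\log N}{M}\Big).
$$

Take $g=\hat f$ and apply (14). On the exceptional events the loss is at most four. Uniformly in $f$ and $\mu$,
$$
\mathbb E\|\hat f-f\|_\mu^2\le Cb^{15-2\kappa L}=CN^{-(2\kappa L-15)/(2L+12)}.
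$$
The exponent tends to $\kappa^*$ as $L\to\infty$. ∎

### Proof of Lemma 3

Since $1/q\ge\theta$, we have $\lambda(t)\ge\theta t$ for $t\ge t_0$.

*Middle levels.* Consecutive values of $L\lambda(j/L)$ differ by $1/q\ge1/Q$, so at most $Q$ levels share a depth. The inequality
$$
\lambda(t)+\alpha t/2\le u+t
$$
holds at $t_0$, because $\alpha t_0/2=u$ and $\theta\le1$. It holds at $t_1$ by (B), because $t_1\le\kappa$ and $u+t_1=1$. By linearity it holds on $[t_0,t_1]$. This gives both stated bounds for the middle levels. Their depths are less than $L\lambda(t_1)+3$, so they occupy none of the slots in (5).

*Fine levels.* We claim that, for $t\in[t_1,\kappa]$,
$$
\frac{\kappa-t}{q}\le1-\frac{\alpha t}{2}-\max\{\lambda(t_1),\theta t\}.\tag{15}
$$
With $\lambda(t_1)$ in place of the maximum, the inequality at $t_1$ is (B). It persists as $t$ increases because $1/q\ge\alpha/2$. With $\theta t$ in place of the maximum, it holds at $t_1$ because $\theta t_1\le\lambda(t_1)$, and at $\kappa$ by (A). Linearity proves (15).

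The interval (5) therefore has length at least $(T-j)/q+2$. It contains at least $(T-j)/q+1$ integers, and hence at least $T-j+1$ slots. Only $T-j$ fine levels have been placed before level $j$, so one of these slots is free. The stated bounds follow from (5) and $uL+j\ge L$. ∎

### Proof of Lemma 4

Let $p_0$ be the designated candidate of $f$ in the cell, and put $\delta=1/(8s_0)$. Consider a candidate $p'$ whose symbols differ from those of $p_0$ on at least $\delta|V|$ subjects. By (F3), they differ on at least $\delta m/2$ sampled subjects, except with probability $e^{-\delta m/8}$.

In the comparison (6) of $p_0$ with $p'$, each such subject contributes a mean of at least $w_k/2-w_k/4$, plus independent Gaussian noise of bounded variance. All other subjects contribute zero. Thus $p_0$ beats $p'$, except with probability
$$
2\exp(-\delta mw_k^2/C)\le2\exp(-\log^3N/C).
$$
Take a union bound over the at most $N^C$ candidates. Since (6) is antisymmetric, on the resulting event $p_0$ is unbeaten, so every settled symbol is correct. In addition, every unbeaten candidate differs from $p_0$ on fewer than $\delta|V|$ subjects.

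Let $V'$ be the set of subjects in $V$ on which some unbeaten candidate differs from $p_0$. We bound its size by a leave-one-out argument, as in Hanneke and Yang (2015) and Kane et al. (2017).

Draw $n+1$ subjects independently and uniformly from $V$, where $n=4s_0$. Call a draw *isolated* if the symbol of some candidate differs from that of $p_0$ at this draw and at no other. Isolated draws have distinct sites and distinct witnessing candidates. Any $s_0$ of them would satisfy (4), so there are fewer than $s_0$. By exchangeability, the last draw is isolated with probability at most $s_0/(n+1)\le1/4$.

On the other hand, suppose that the last draw lies in $V'$, and fix an unbeaten candidate that differs from $p_0$ there. It agrees with $p_0$ on the other $n$ draws with probability at least $1-n\delta=1/2$. Hence $|V'|/(2|V|)\le1/4$, that is, $|V'|\le|V|/2$. ∎
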